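# A Deterministic Subexponential Interior-Point Method for Linear Optimization and for Semidefinite Optimization with Blocks of Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** We present a deterministic primal-dual interior-point method that is restarted from adaptively chosen diagonal starting points, and analyze it in the real-number model with unit-cost arithmetic. It solves linear optimization problems with $n$ variables exactly in $2^{O(\sqrt n\log n)}$ operations, and decides feasibility with $m$ equations in $n^{O(\sqrt m)}$ operations, for all real data. It also applies to semidefinite problems of order $n$ whose diagonal blocks have order at most two. If such a problem has a strictly feasible pair with eigenvalues in $[1/\rho,\rho]$, the gap $\varepsilon$ is reached in $(n\ell)^{O(\sqrt n)}$ operations, where $\ell=\log\log(4n\rho/\varepsilon)$. At the price of an exponential discrete side computation, the number of operations on the data becomes polynomial in $n$, respectively in $n$ and $\ell$. We also show that P = NP would imply a positive answer to Smale's ninth problem.

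**Keywords:** Interior-Point Methods, Semidefinite Optimization, Linear Optimization, Subexponential Complexity

## 1. Introduction

We consider the semidefinite optimization (SDO) problem

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}$$

together with its dual

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The $A_i$ are linearly independent. All matrices have order $n\ge2$ and share a block diagonal pattern with **blocks of order one or two**. Diagonal data give linear optimization (LO). Blocks of order two can express all second-order cone constraints and all convex quadratic constraints.

Large-update interior-point methods (IPMs) based on suitable kernel functions need $O(\sqrt n\log n\log(n/\varepsilon))$ iterations [2, 3]. Luo, Ma, Hu and Fu [1] derive this bound for SDO from a parametric kernel function and the Nesterov–Todd (NT) scaling. The kernel function acts only on the factor $\sqrt n\log n$. The factor $\log(n/\varepsilon)$ has no bound in terms of $n$ when an LO problem with real data must be solved exactly. With blocks of order two, even small integer data can require a doubly exponentially small $\varepsilon$. A better kernel function cannot remove this difficulty, because polygonal trajectories in a wide neighborhood of the central path can need exponentially many segments [4].

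Known bounds that avoid this factor are of several kinds.

- For LO, the bound of Vavasis and Ye [6] depends on a condition number of the constraint matrix, and Allamigeon et al. [5] need $O(2^nn^{1.5}\log n)$ iterations.
- Subexponential bounds for LO are due to Kalai [7] and to Matoušek, Sharir and Welzl [8], whose algorithms are randomized. The deterministic data-independent bounds known to us are exponential, see [9].
- For SDO, algebraic methods decide feasibility in $n^{O(\min\{m,n^2\})}$ operations [10]. The doubly logarithmic iteration bound of [11] is local and uses a regularity assumption.

The purpose of this paper is to obtain deterministic subexponential bounds by changing the starting point rather than the search direction. Arithmetic operations and comparisons of real numbers have unit cost throughout. The results are as follows.

1. For blocks of order at most two, suppose that a strictly feasible pair with eigenvalues in $[1/\rho,\rho]$ exists. Then the gap $\varepsilon$ is reached in $(n\ell)^{O(\sqrt n)}$ operations, where $\ell=\log\log(4n\rho/\varepsilon)$ (Theorem 4.1).
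2. LO is solved exactly in $n^{O(\sqrt n)}$ operations, and LO feasibility in $n^{O(\sqrt m)}$ operations (Theorem 4.2).
3. If computation on bits is free, then $(n\ell)^{O(1)}$ and $n^{O(1)}$ operations suffice, respectively. If P = NP, the computation on bits is polynomial too. So a negative answer to Smale's ninth problem [12] would imply P ≠ NP.
4. Exact feasibility for integer data and blocks of order at most two lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ (Corollary 4.1). Here PosSLP asks whether an integer given by an arithmetic circuit is positive [13]. It is known to reduce to SDO feasibility [14].

Each run of the method either solves the problem or identifies a badly scaled coordinate, as in Chubanov's rescaling algorithm [15]. The next starting point is a centerpoint of the scalings that are still possible. Chen, Li and Yannakakis [16] introduced this halving argument for fixed points of $\ell_\infty$-contractions. Feodorov and Haslebacher [17] obtained subexponential time for that problem by treating about $\sqrt d$ of the $d$ coordinates at once. Section 3.1 adapts these two ideas to a weaker oracle and to sparse targets.

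The analysis of a run uses the polarization and singular value ideas of [5]. Real data are handled with the decomposition of Frank and Tardos [18]. A transfer theorem similar to item 3, for machines without multiplication, is due to Fournier and Koiran [21].

Section 2 collects facts on Newton steps and centerpoints. Section 3 describes the method, Section 4 analyzes it, and Section 5 concludes.

The following notation is used. $\mathbb S$ is the space of symmetric matrices with the given pattern, $E$ is the identity matrix, and $e$ is the all-ones vector. The norm on $\mathbb S$ is the Frobenius norm, and $\log$ has base two. Inequalities between pairs of matrices hold componentwise. We write $a\lesssim b$ if $a\le n^cb$, and $U\approx V$ if $n^{-c}V\preceq U\preceq n^cV$, where $c$ is an absolute constant.

## 2. Preliminaries

### 2.1. Newton Steps in the NT Scaling

Let $\mathcal L\subseteq\mathbb S$ be a subspace and let $\mathcal F$ be a translate of $\mathcal L^\perp\times\mathcal L$. The linear constraints of (P) and (D) define such a set. Any two members satisfy

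$$X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'. \tag{1}$$

If $\mathcal F$ contains a positive definite pair, then for every $\mu>0$ it contains a unique positive definite pair with $XS=\mu E$, its $\mu$-center [26].

For $X\succ0$ and $\mu>0$, the *scaling at* $(X,\mu)$ is the map

$$(U,V)\mapsto\big(X^{-1/2}UX^{-1/2},\ \mu^{-1}X^{1/2}VX^{1/2}\big).$$

This is the NT scaling of the pair $(X,\mu X^{-1})$, which it sends to $(E,E)$. The *local norm* of a pair is the norm of its image. Let $\delta(X,\mu,\mathcal F)$ be the distance from $(E,E)$ to the scaled set $\mathcal F$.

The scaled direction spaces are orthogonal complements. Hence for each $Z\in\mathbb S$ the scaled set has exactly one member with $U+V=Z$. Moreover, every pair $(U',V')$ at distance $a$ from the scaled set satisfies

$$\|(U,V)-(U',V')\|\le\|U'+V'-Z\|+3a. \tag{2}$$

We use $Z=2E$ for corrector steps and $Z=E$ for predictor steps. In unscaled form the equation reads $\mu X^{-1}UX^{-1}+V=c\mu X^{-1}$ with $c\in\{1,2\}$, so no square roots are computed. The next two lemmas are variants of standard facts, cf. [19, 20].

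**Lemma 2.1** Let $\delta=\delta(X,\mu,\mathcal F)<1$, and let $(X_+,S_+)\in\mathcal F$ correspond to $Z=2E$.

(a) $X_+,S_+\succ0$, and the eigenvalues of $X_+S_+$ lie in $[(1-\delta^2)\mu,\mu]$.

(b) $\delta(X_+,\mu,\mathcal F)\le\delta^2$.

(c) If $\delta\le1/4$, the $\mu$-center $(X_c,S_c)$ satisfies $X/2\preceq X_c\preceq2X$.

*Proof:* The scaled pair has the form $(E+\Delta,E-\Delta)$, and orthogonal decomposition gives $\|\Delta\|=\delta$. Its product is $E-\Delta^2$. This proves (a) and (b).

Let $(Y,Y^{-1})$ be the scaled center. Put $a=(Y-E)\bullet(E-Y^{-1})=\sum_i(y_i-1)^2/y_i$, where the $y_i$ are the eigenvalues of $Y$. By (1),

$$a\le\Delta\bullet(Y-Y^{-1})\le\delta\sqrt{a(a+4)}.$$

Thus $a\le4/15$, and $1/2<y_i<2$. ∎

Replacing $X$ by $X_+$ is called a *corrector step*.

**Lemma 2.2** Let $\delta(X,\mu,\mathcal F)\le1/8$ and let $\mathcal F_0$ be a translate of $\mathcal F$. Let $(U,V)\in\mathcal F_0$ have the scaled form $(G,E-G)$, and put $\omega=\|G(E-G)\|$. If $0<\sigma\le1$ and $8\omega(1-\sigma)\le\sigma$, then $X'=(1-\sigma)U+\sigma X$ is positive definite and

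$$\delta\big(X',\sigma\mu,(1-\sigma)\mathcal F_0+\sigma\mathcal F\big)\le1/2.$$

*Proof:* Work in the scaling at $(X,\mu)$ and put $S'=(1-\sigma)(E-G)+\sigma E$. The matrices $X'$ and $S'$ commute, and

$$X'+S'=(1+\sigma)E,\qquad \|X'S'-\sigma E\|=(1-\sigma)^2\omega\le\sigma/8.$$

So their eigenvalues lie in $[7\sigma/16,2]$, and the new local norm is at most $3/\sigma$ times the old one. In the old norm, $(X',S')$ is within $\sigma/8$ of $(1-\sigma)\mathcal F_0+\sigma\mathcal F$. In the new norm, it is within $1/8$ of $(X',\sigma X'^{-1})$. The total is at most $3/8+1/8$. ∎

### 2.2. Sectors and Centerpoints

For $w\in\mathbb R^d$ define the sectors

$$\mathrm{Sec}_i(w)=\{u:\ u_i-w_i\ge u_j-w_j\ \text{for all }j\}.$$

A *centerpoint* of a nonempty finite multiset $\mathcal U\subset\mathbb Z^d$ is an integer vector $w$ each of whose sectors contains at least $|\mathcal U|/d$ members of $\mathcal U$.

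**Lemma 2.3** The function $f(w)=d\sum_{u\in\mathcal U}\max_j(u_j-w_j)+|\mathcal U|\sum_jw_j$ has a minimizer, and rounding any minimizer down gives a centerpoint.

*Proof:* The function is invariant under adding multiples of $e$, and it tends to infinity with $\max_jw_j-\min_jw_j$. So a minimizer exists. Lowering $w_i$ changes $f$ at the rate $d\,|\mathcal U\cap\mathrm{Sec}_i(w)|-|\mathcal U|$, which is nonnegative at a minimizer. Rounding down preserves the inequalities $w_i-w_j\le u_i-u_j$. ∎

## 3. The Restarted Interior-Point Method

### 3.1. The Choice of Starting Points

An *oracle* for an unknown vector $u^*\in\mathbb Z^d$ takes an input $w\in\mathbb Z^d$. It either *stops* the whole search, or returns an index $i$ with $u^*\notin\mathrm{Sec}_i(w)$. In our applications $w$ encodes a starting point, and one call is one run of an IPM.

Suppose that $u^*\in\{0,\dots,N\}^d$. Let $I,J$ be disjoint nonempty index sets such that $u^*_J$ has at most $k$ nonzero entries. Algorithm 1 turns an oracle for $u^*_{I\cup J}$ into an oracle for $u^*_I$. It uses vectors indexed by $\{\star\}\cup J$, where $\star$ is a new index.

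**Algorithm 1** Elimination of the coordinates in $J$

Input: $w\in\mathbb Z^I$.

1. For each $i\in I$, let $\mathcal U_i$ be the multiset of all vectors $(0,u-te)$, where $u\in\{0,\dots,N\}^J$ has at most $k$ nonzero entries and $t$ is an integer with $|t|\le N+\|w\|_\infty$.
2. If some $\mathcal U_i$ is empty, return $i$.
3. Compute a centerpoint $c^i$ of each $\mathcal U_i$ with $c^i_\star=0$. Let $c$ be their componentwise maximum.
4. Call the given oracle at $(w,c_J)$, and let $l$ be its answer.
5. If $l\in J$, delete $\mathrm{Sec}_l(c)$ from every $\mathcal U_i$. If $l\in I$, delete $\mathrm{Sec}_\star(c)$ from $\mathcal U_l$. Go to step 2.

The multisets are stored implicitly, as lists of deleted sectors.

**Lemma 3.1** Algorithm 1 is an oracle for $u^*_I$. For arbitrary answers in step 4, it makes at most $d^2(1+\ln M)$ calls, where $M$ is the initial size of $\mathcal U_i$. Each call satisfies $\|c\|_\infty\le2N+\|w\|_\infty$.

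*Proof:* Put $t^*=\max_{i\in I}(u^*_i-w_i)$ and $v^*=(0,u^*_J-t^*e)$. We claim that $v^*$ stays in $\mathcal U_i$ whenever $i$ attains $t^*$.

An answer $l\in J$ means that $u^*_l-c_l$ is smaller than $t^*$ or than some $u^*_j-c_j$ with $j\in J$. So $v^*\notin\mathrm{Sec}_l(c)$. If an answer $l\in I$ attains $t^*$, then $u^*_j-c_j>t^*$ for some $j\in J$. So $v^*\notin\mathrm{Sec}_\star(c)$. This proves the claim. Hence the returned index does not attain $t^*$, as required.

If $l\in J$, choose $i$ with $c_l=c^i_l$. Since $c\ge c^i$, we have $\mathrm{Sec}_l(c^i)\subseteq\mathrm{Sec}_l(c)$. If $l\in I$, then likewise $\mathrm{Sec}_\star(c^l)\subseteq\mathrm{Sec}_\star(c)$. So every call removes at least the fraction $1/d$ of some $\mathcal U_i$, which bounds the number of calls.

Every sector of $c^i$ meets $\mathcal U_i$. Using the sectors $j$ and $\star$ gives the upper and lower bound on $c^i_j$. ∎

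**Theorem 3.1** Let $1\le k\le s\le d$ and $d,N\ge2$. There is a deterministic search procedure with the following properties.

(a) For arbitrary answers, it makes $(d\log N)^{O(s/k)}$ calls, all with $\|w\|_\infty\le2dN$, and uses $(d\log N)^{O(k+s/k)}$ bit operations.

(b) Suppose the answers come from an oracle for some $u^*\in\{0,\dots,N\}^d$ with at most $s$ nonzero entries. Then one of the calls stops the search.

If P = NP, the number of bit operations for $k=s$ can be reduced to $(d\log N)^{O(1)}$.

*Proof:* Run through the partitions of $\{2,\dots,d\}$ into at most $\lceil s/k\rceil$ intervals. For each partition, eliminate the intervals one after another by nested use of Algorithm 1. Call the resulting procedure for the index set $\{1\}$ at $w_1=0$. The bounds in (a) follow from Lemma 3.1 and Lemma A.1.

For one of the partitions, every interval carries at most $k$ nonzero entries of $u^*$. The resulting procedure is then an oracle in dimension one. Such an oracle has no index that it may return, so it stops the search.

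Now assume P = NP. Approximate counting lies in the polynomial hierarchy [22]. So $|\mathcal U_i|$ and the numbers $|\mathcal U_i\cap\mathrm{Sec}_j(c)|$ can be estimated within a factor $1.1$ in polynomial time. An NP search then finds a point each of whose sectors holds at least the fraction $1/(2d)$ of $\mathcal U_i$. Using such points as centerpoints only doubles the bound of Lemma 3.1. ∎

### 3.2. One Run for Blocks of Order at Most Two

Assume that (P) and (D) have a feasible pair with

$$\rho^{-1}E\preceq X^0,S^0\preceq\rho E. \tag{3}$$

Only $\rho\ge1$ has to be known. Let $0<\varepsilon\le1$, and let $z^*=(X^*,S^*)$ be the $(\varepsilon/n)$-center. By (1), $X^*,S^*\preceq2n\rho^3E$. Let $N$ be the least power of two with $4^N\ge2n^2\rho^3/\varepsilon$. Then all eigenvalues of $X^*$ and $S^*$ lie in $[4^{-N},4^N]$.

We *mark* $n$ diagonal entries of a pair. Put $h_j(X,S)=S_{jj}$ if $j$ is the first index of a block of order two, and $h_j(X,S)=X_{jj}$ otherwise. The unknown vector is

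$$u^*_0=N,\qquad u^*_j=N+\lfloor\log_4h_j(z^*)\rfloor\in\{0,\dots,2N\},\quad j=1,\dots,n. \tag{4}$$

Given $w\in\mathbb Z^{n+1}$, put $\gamma=4^{N+2\|w\|_\infty}$. Let $\hat X$ be the diagonal matrix with $h_j(\hat X,\gamma\hat X^{-1})=4^{w_j-w_0}$ for all $j$. We scale the problem at $(\hat X,\gamma)$. From now on, $\mathcal F_0$ is the scaled affine set of (P) and (D), and $z^*$ is the scaled target. Thus $z^*$ is the $\mu_*$-center of $\mathcal F_0$, where $\mu_*=\varepsilon/(n\gamma)\le1/8$. Define

$$\mathcal F_\theta=\mathcal F_0+\theta\big((E,E)-z^*\big),\qquad0\le\theta\le1.$$

This set is unchanged if $z^*$ is replaced by any other member of $\mathcal F_0$, so it can be computed.

**Algorithm 2** One run from the starting point encoded by $w$

1. Put $X=E$ and $\theta=1$.
2. While $\theta>\mu_*$:
   - Compute $(U,V)$ and $\omega$ of Lemma 2.2 for $\mu=\theta$ and $\mathcal F=\mathcal F_\theta$.
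   - Let $\bar\omega$ be the least integer power of two with $\bar\omega\ge\max\{8\omega,\mu_*\}$. Put $\sigma=\max\{\mu_*/\theta,\ \bar\omega/(1+\bar\omega)\}$.
   - Replace $X$ by $(1-\sigma)U+\sigma X$ and $\theta$ by $\sigma\theta$. Take corrector steps until $\delta(X,\theta,\mathcal F_\theta)\le\mu_*$.
   - If $\theta\le1/2$ and $h_j(X,\theta X^{-1})<1/(80n)$ for some $j$, return $j$.
3. Keep $\mu=\mu_*$ and lower $\theta$ to $0$ in $n^{c_1}$ equal steps, each followed by a corrector step.
4. If $\delta(X,\mu_*,\mathcal F_0)\le1/4$, output the pair of Lemma 2.1 and stop the search. Otherwise return $0$.

The run also returns $0$ as soon as an iterate is not positive definite or $(n\log N)^{c_2}$ operations have been used. Here $c_1$ and then $c_2$ are sufficiently large absolute constants. The number $\omega^2$ is a rational function of the data, and $\bar\omega$ is found by bisection on its exponent.

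## 4. Complexity Analysis

### 4.1. Blocks of Order at Most Two

Fix $w$ with $\|w\|_\infty\le4(n+1)N$. After scaling, the unmarked diagonal entries of $z^*$ are at most $1$. The marked entries satisfy

$$\lfloor\log_4h_j(z^*)\rfloor=(u^*_j-w_j)-(u^*_0-w_0).$$

Put $H=\max\{1,h_1(z^*),\dots,h_n(z^*)\}$. Then

$$H\ge4\ \Rightarrow\ u^*\notin\mathrm{Sec}_0(w),\qquad h_j(z^*)<H/4\ \Rightarrow\ u^*\notin\mathrm{Sec}_j(w). \tag{5}$$

The set $\mathcal F_\theta$ contains $z^*_\theta=(1-\theta)z^*+\theta(E,E)\succ0$. Let $z(\theta)=(X(\theta),S(\theta))$ be its center for $\mu=\max\{\theta,\mu_*\}$.

**Lemma 4.1** One has $z^*_\theta\preceq5nH\,z(\theta)$ and $z^*\preceq10n^2H^2z(\theta)$. For $\theta\ge\mu_*$, also $\mathrm{Tr}(X(\theta)+S(\theta))\le5nH$. Every index $j$ returned in step 2 satisfies $u^*\notin\mathrm{Sec}_j(w)$.

*Proof:* We have $\mathrm{Tr}(X^*+S^*)\le2nH$. By (1),

$$X(\theta)\bullet S^*_\theta+S(\theta)\bullet X^*_\theta\le n\mu+n\mu_*+2nH\theta+n\theta^2\le5nH\mu .$$

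Since $X(\theta)S(\theta)=\mu E$, the first estimate follows. The second follows from $z^*\preceq2nHz^*_\theta$. The trace bound follows from $z^*_\theta\succeq\theta(E,E)$.

If $j$ is returned, then $h_j(z(\theta))<1/(40n)$ by Lemma 2.1(c). As $\theta\le1/2$, we get $h_j(z^*)\le10nHh_j(z(\theta))<H/4$. Now apply (5). ∎

The next lemma is the place where the block order is used.

**Lemma 4.2** If $H<4$, Algorithm 2 does not return $0$.

*Proof:* We ignore the limit on the number of operations and show that it is not reached.

*General estimates.* By Lemma 2.2, every predictor step ends with $X\succ0$ and $\delta\le1/2$. By Lemma 2.1(b), it is followed by $O(\log(nN))$ corrector steps. By Lemmas 2.1(c) and 4.1, the local norm of $z^*$ is $\lesssim1$ whenever $\delta\le1/4$. So (2) gives $\omega\lesssim1$. Hence every predictor step, except possibly the last, increases $t=\ln(1/\theta)$ by at least $n^{-O(1)}$.

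From $X^*S^*=\mu_*E$ we get $\mu_*(E,E)\preceq2nHz^*$. So $\mu_*((E,E)-z^*)$ also has local norm $\lesssim1$. For large $c_1$, each decrease of $\theta$ in step 3 therefore raises $\delta$ by at most $1/4$, and the corrector step restores $\delta\le1/4$. It remains to count the predictor steps.

Let $\theta_e$ be the last value $\theta\le1/2$ in step 2 at which no index is returned. At most one predictor step follows it. If there is no such value, or if $\theta_e\ge(160n)^{-2}$, the loop has $n^{O(1)}$ passes. So assume $\theta_e<(160n)^{-2}$, and put $t_e=\ln(1/\theta_e)$.

*Polarization.* All marked entries of $z(\theta_e)$ are at least $1/(160n)$, and all its eigenvalues are at most $20n$. In a block of order two, both $X(\theta_e)$ and $S(\theta_e)$ thus have an eigenvalue of at least $1/(160n)$. These belong to different common eigenvectors, because $X(\theta_e)S(\theta_e)=\theta_eE$. Hence there is an orthogonal projection $\Pi\in\mathbb S$, commuting with both matrices, such that with $\Pi'=E-\Pi$,

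$$X(\theta_e)\approx\Pi+\theta_e\Pi',\qquad S(\theta_e)\approx\theta_e\Pi+\Pi'. \tag{6}$$

Write every $Z\in\mathbb S$ as $Z_0+Z_1+Z_2$, where $Z_0=\Pi Z\Pi$ and $Z_2=\Pi'Z\Pi'$. Let $Q_k$ be the orthogonal projector $Z\mapsto Z_k$.

*The predictor at a value $\theta\in[\theta_e,1]$.* Apply the scaling at $(\Pi+\theta\Pi',\theta)$. Up to a common factor, it multiplies the $k$-th component of a dual matrix by $e^{-kt/2}$. Let $P$ be the orthogonal projector onto the scaled dual direction space. By Lemma A.2, there is a set $\mathcal E$ of $O(n)$ real numbers, independent of $t$, such that

$$\|PQ_k-Q_kP\|\le2\eta,\qquad\text{where }\eta=e^{-\mathrm{dist}(t,\mathcal E)/2}. \tag{7}$$

We include $0$ and $t_e$ in $\mathcal E$. Then $\theta$, $\theta_e/\theta$ and $\mu_*$ are all at most $\eta$.

Consider the secant

$$\bar z_\vartheta=\frac{(1-\vartheta)z(\theta_e)+(\vartheta-\theta_e)(E,E)}{1-\theta_e}\in\mathcal F_\vartheta .$$

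Let $(Y,Z)$ be the scaled form of $\bar z_\theta$. By (6), $Y\approx Z\approx E$ and $Y_1=Z_1=0$. Also by (6), the scaled form of $\bar z_0\in\mathcal F_0$ differs from $(Y_0,Z_2)$ by $\lesssim\theta+\theta_e/\theta\lesssim\eta$.

Let $(\tilde X,\tilde S)$ be the scaled form of the current pair $(X,\theta X^{-1})$, so that $\tilde S=\tilde X^{-1}$. Applying (1) to $z(\theta)$ and $\bar z_\theta$, and then Lemma 2.1(c), gives $\tilde X\approx E$. Since $\delta\le\mu_*$, both $P(\tilde X-Y)$ and $(I-P)(\tilde S-Z)$ have norm $\lesssim\eta$. By (7),

$$\|P(\tilde X_k-Y_k)\|+\|(I-P)(\tilde S_k-Z_k)\|\lesssim\eta,\qquad k=0,1,2. \tag{8}$$

The case $k=1$ gives $|\tilde X_1\bullet\tilde S_1|\lesssim\eta$. In an eigenbasis of $\Pi$, a block of $\tilde X$ with off-diagonal entry $\xi$ and determinant $D$ contributes $-2\xi^2/D$ to this inner product. Therefore $\|\tilde X_1\|+\|\tilde S_1\|\lesssim\sqrt\eta$.

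It follows that $(\tilde X_0,\tilde S_2)$ satisfies the predictor equation $\tilde X^{-1}U\tilde X^{-1}+V=\tilde X^{-1}$ up to an error $\lesssim\sqrt\eta$. By (8), its distance from the scaled set $\mathcal F_0$ is $\lesssim\eta$. Since $\tilde X\approx E$, estimate (2) shows that the scaled predictor pair differs from $(\tilde X_0,\tilde S_2)$ by $\lesssim\sqrt\eta$. As $\tilde X_0\tilde S_2=0$, we obtain $\omega\lesssim\sqrt\eta$, and thus

$$\bar\omega\lesssim e^{-\mathrm{dist}(t,\mathcal E)/4}.$$

*Counting.* Every predictor step, except possibly the last, increases $t$ by $\ln(1+1/\bar\omega)$. This is at least $\mathrm{dist}(t,\mathcal E)/8$ once the distance exceeds a constant multiple of $\ln n$. So between two consecutive points of $\mathcal E\cap[0,t_e]$ there are $n^{O(1)}+O(\log t_e)$ steps. Since $t_e=O(nN)$, the run takes $(n\log N)^{O(1)}$ operations. ∎

**Theorem 4.1** Let all blocks have order at most two, and assume (3). Let $0<\varepsilon\le1$, $\ell=\log\log(4n\rho/\varepsilon)$ and $1\le k\le n$. A strictly feasible pair with $X\bullet S\le\varepsilon$ can be computed deterministically with

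$$(n\ell)^{O(n/k)}\ \text{real operations and}\ (n\ell)^{O(k+n/k)}\ \text{bit operations}.$$

For $k=\lceil\sqrt n\rceil$ the total is $(n\ell)^{O(\sqrt n)}$. If P = NP, a total of $(n\ell)^{O(1)}$ suffices.

*Proof:* By (5) and Lemmas 4.1 and 4.2, Algorithm 2 is an oracle for the vector (4) on all inputs that occur. Apply Theorem 3.1 with $d=s=n+1$ and range $2N$, noting that $\log N=O(\ell)$. Some run stops the search. By Lemma 2.1(a), its output, scaled back, has the stated properties. ∎

**Corollary 4.1** Let the data be integers of at most $L\ge2$ bits, with blocks of order at most two. Whether some $y$ satisfies $C-\sum_iy_iA_i\succeq0$ can be decided deterministically in $(n\log L)^{O(\sqrt n)}$ real operations. This problem lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.

*Proof:* We use a consequence of quantifier elimination [25, Theorem 14.16] and Cauchy's root bound. Let a subset of $\mathbb R$ be defined by an existential formula with $n^{O(1)}$ variables and $n^{O(1)}$ quadratic integer polynomials of bit size $L'$. Then each finite nonzero endpoint $a$ satisfies $|\log|a||\le L'2^{n^{O(1)}}$.

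Hence a feasible system has a solution with $\|y\|_\infty\le R$, for an integer $R\ge n2^L$ with $\log R=L2^{n^{O(1)}}$. Consider

$$\zeta^*=\min\Big\{\zeta:\ C-\sum_iy_iA_i+\zeta E\succeq0,\ |y_i|\le R\Big\}.$$

The system is feasible exactly when $\zeta^*\le0$. By the same bound, we have $\zeta^*>\varepsilon$ otherwise, for some $\varepsilon$ with $\log(1/\varepsilon)=L2^{n^{O(1)}}$. Both $R$ and $\varepsilon$ are computed by repeated squaring.

This auxiliary problem has order $O(n)$. It satisfies (3) with $\rho=R^{O(1)}$: take $y=0$, a large $\zeta$, the primal matrix $E/n$, and suitable positive multipliers for the bounds. The value $\zeta$ delivered by Theorem 4.1 is at most $\varepsilon$ exactly when the system is feasible.

For the last claim, guess $w$ and run Algorithm 2 once. Any output decides the problem correctly. For $w=u^*$ no index may be returned, so there is an output. Polynomially many rational operations and comparisons can be simulated in polynomial time with a PosSLP oracle [13]. ∎

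### 4.2. Linear Optimization with Real Data

For LO the dependence on $\rho$ and $\varepsilon$ can be removed. We first decide whether

$$Ax=0,\qquad x\ge0,\qquad x\ne0 \tag{9}$$

has a solution, where $A$ is a real $m\times n$ matrix with $m\le n$.

Call a number *log-linear* if it is given as a rational combination, of polynomial encoding length, of logarithms of positive reals that have been computed. Its sign is found with polynomially many operations, by clearing denominators and squaring repeatedly. No logarithm is ever evaluated.

An *elementary vector* is a nonzero vector of minimal support in the row space of $A$. By Cramer's rule, it can be normalized so that its entries are minors of $A$, up to sign.

**Lemma 4.3** Given a vector $v$ with log-linear entries, $n^{O(1)}$ operations suffice to do one of the following:

(a) conclude that $Ax=0$ has a positive solution;

(b) find an elementary vector $g$ and an index $i$ with $g_i>0$ such that $g_i2^{v_i}>8n|g_j|2^{v_j}$ whenever $g_j<0$.

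*Proof:* We may assume that $A\ne0$ has full row rank. For a basis $B$, put $M=A_B^{-1}A$ and $\bar M_{ij}=M_{ij}2^{v_j-v_i}$, with rows indexed by $B$. The numbers $\bar M_{ij}$ may not be computable, but they can be compared with each other and with rationals.

Perform Gaussian elimination on $A\,\mathrm{diag}(2^v)$, implicitly, and pivot on a largest entry of each row in turn. The scaled determinant of the resulting basis is within a factor $m!$ of the largest one. Pivoting on an entry with $|\bar M_{ij}|>2$ at least doubles it. So after at most $\log m!$ further pivots, all $|\bar M_{ij}|\le2$.

Put $\bar\mu=160n^2$ and $\epsilon=1/(12n\bar\mu)$. Join $i\in B$ and $j\notin B$ if $|\bar M_{ij}|\ge\epsilon$. On a spanning forest of this graph, use bisection to approximate each $|\bar M_{ij}|$ by a rational within a factor $2^{1/n}$. Let $v'$ agree with $v$ at one root of each component and make these approximations exact. Then $\|v'-v\|_\infty\le1$, and $2^{v'_j-v'_i}$ is computable within each component.

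Let $M'$ be the tableau scaled by $v'$. Its entries between different components are at most $4\epsilon$ in absolute value. Replacing them by zero gives a computable matrix $M^0$.

Let $V=\ker M^0$ and $\mathcal F=(e+V)\times(e+V^\perp)$. The $1$-center of this set is $(e,e)$. Multiplying $\mu$ by a factor in $[1,1+1/(4\lceil\sqrt n\rceil)]$ raises $\delta$ by at most $1/4$. So by Lemma 2.1, $O(\sqrt n\log n)$ corrector steps yield a positive pair $(x,s)\in\mathcal F$ with $\bar\mu/2\le x_js_j\le\bar\mu$. By (1), $e^T(x+s)\le2n\bar\mu$.

Suppose that $x\ge2e$. Then $x-e\ge e$ and $\|M'(x-e)\|_\infty\le8\epsilon n\bar\mu<1$. Adjusting the basic coordinates gives a positive vector in $\ker M'$, so (a) holds.

Otherwise $x_i<2$ for some $i$. Then $y=s-e\in V^\perp$ satisfies $y\ge-e$ and $y_i\ge\bar\mu/4-1$. Let $K$ be the component of $i$, and put $y'=\sum_{l\in B\cap K}y_lM'_{l\cdot}$. This vector equals $y$ on $K$, and its other entries have absolute value at most $1$. The vector

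$$g'_j=y'_j2^{v'_i-v'_j}=\sum_{l\in B\cap K}y_l2^{v'_i-v'_l}M_{lj}$$

is computable and lies in the row space of $A$. By the usual Carathéodory reduction, write it as a sum of at most $n$ elementary vectors whose signs conform to those of $g'$. One of them has $g_i\ge(\bar\mu/4-1)/n>32n$. Its negative entries satisfy $|g_j|2^{v_j-v_i}\le4$. This is (b). ∎

The magnitudes of the minors of $A$ are unbounded, but they have few multiplicative degrees of freedom. Let $q=O(n^2\log n)$ be as in Lemma A.3. We keep a list $f_1,\dots,f_r$ of absolute values of nonzero minors, which is initially empty. Lemma A.4 associates with the list two finite sets $\Gamma\subseteq\Gamma_3$ of log-linear numbers and a map $\phi:\Gamma_3\to\mathbb Z$.

Call a nonzero minor $f$ *new* if no $\beta\in\Gamma$ satisfies $\beta\le\log|f|<\beta+1$. Only new minors are appended to the list, and therefore always

$$r<q. \tag{10}$$

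Indeed, for $r=q$, Lemma A.3 puts some $\log f_j$ within distance $q$ of a $\{0,\pm1\}$-combination of the earlier logarithms. By Lemma A.4(a), $f_j$ was then not new.

**Lemma 4.4** For a given list, there are a number $N=2^{n^{O(1)}}$ and a procedure with $n^{O(1)}$ operations per call that has the following properties. It stops only after finding a new minor or proving (9) solvable. If (9) is solvable, it is an oracle for some $u^*\in\{0,\dots,N\}^n$ with at most $m+1$ nonzero entries.

*Proof:* Put $N_0=n\max_{\gamma\in\Gamma_3}|\phi(\gamma)|$, $\Omega=(n+1)N_0$ and $N=\Omega+N_0$.

*The procedure.* Sort the entries of $w$ in decreasing order. Let $T$ be the set of indices before the first gap that exceeds $N_0$, or all indices if there is no such gap. Find $v\in\mathbb R^T$ such that, for all $i,j\in T$ and $\gamma\in\Gamma_3$,

$$w_i-w_j\le\phi(\gamma)\ \Rightarrow\ v_i-v_j\le\gamma. \tag{11}$$

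By Lemma A.4(b), these difference constraints have no negative cycle. For each pair $i,j$ only the least such $\gamma$ matters, and it is found by bisection. The Bellman–Ford algorithm then gives a log-linear $v$.

Apply Lemma 4.3 to the columns in $T$. In case (a), stop. In case (b), normalize $g$ so that its entries are minors up to sign and $g_i>0$. If an entry is new, stop. Otherwise return $i$.

*The unknown vector.* Let $x^*$ be a solution of (9) with minimal support $\Sigma$, so that $|\Sigma|\le m+1$. By Lemma A.4(b) and shortest paths, there are integers $u^*_j\in[\Omega,\Omega+N_0]$, $j\in\Sigma$, such that

$$\log x^*_i-\log x^*_j\le\gamma\ \Rightarrow\ u^*_i-u^*_j\le\phi(\gamma)\qquad(i,j\in\Sigma,\ \gamma\in\Gamma_3). \tag{12}$$

Put $u^*_j=0$ for $j\notin\Sigma$.

*Validity.* Let $i\in T$ be the returned index. We need an index $j$ with $u^*_j-w_j>u^*_i-w_i$. Any $j\in\Sigma\setminus T$ works, since then $w_i-w_j>N_0$. If $\Sigma\subseteq T$ and $i\notin\Sigma$, any $j\in\Sigma$ works, since $w_j-w_i\le nN_0<\Omega$.

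Finally let $i\in\Sigma\subseteq T$. Since $g^Tx^*=0$, there is $j\in\Sigma$ with $g_j<0$ and $g_ix^*_i\le n|g_j|x^*_j$. Neither $g_i$ nor $g_j$ is new. Let $\beta_i,\beta_j\in\Gamma$ be the corresponding numbers, and put

$$\gamma=\beta_j-\beta_i+\lceil\log n\rceil+1\in\Gamma_3.$$

Then $\log x^*_i-\log x^*_j\le\gamma$, while Lemma 4.3(b) gives $v_i-v_j>\gamma$. By (11) and (12), $u^*_i-u^*_j\le\phi(\gamma)<w_i-w_j$. ∎

**Theorem 4.2** Let $A$ be a real $m\times n$ matrix and let $1\le k\le m\le n$. A deterministic algorithm finds a solution of $Ax=b$, $x\ge0$, or decides that there is none, with

$$n^{O(m/k)}\ \text{real operations and}\ n^{O(k+m/k)}\ \text{bit operations}.$$

In particular:

(a) Feasibility takes $n^{O(\sqrt m)}$ operations in total. An LO problem with $n$ variables is solved exactly in $2^{O(\sqrt n\log n)}$ operations.

(b) LO has algebraic computation trees of depth $n^{O(1)}$.

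(c) If P = NP, then LO is solvable in polynomial time in the real-number model.

*Proof:* To decide (9), run the search of Theorem 3.1 with the procedure of Lemma 4.4 and $s=\min\{m+1,n\}$. Whenever a new minor is found, append it to the list and start again. By (10), this happens fewer than $q$ times. If a search ends without being stopped, then (9) has no solution, by Theorem 3.1(b). The cost is as stated.

Now apply this test to $(A,-b)$. A negative answer proves infeasibility. After a positive answer, deleting columns one at a time yields a minimal set of columns with a positive answer. Their kernel is spanned by a positive vector. If the set contains $-b$, we have a solution.

Otherwise these columns generate a linear subspace as a cone. Delete them and project the system onto the orthogonal complement of that subspace. This does not change feasibility. A solution of the smaller system lifts back by solving linear equations and adding a multiple of the positive vector. In total, $O(n^2)$ tests are needed.

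The optimality conditions of an LO problem form a system of the same kind with $O(n)$ variables and equations. Taking $k=\lceil\sqrt m\rceil$ gives (a), and taking $k=m$ gives (b). The last statement of Theorem 3.1 gives (c). ∎

## 5. Conclusion

Following one central path can take exponentially many steps. We have shown that restarts from well-chosen diagonal points give a deterministic subexponential bound for LO. They give such a bound also for SDO with blocks of order at most two, even at doubly exponential accuracy. Polynomially many Newton steps suffice in both cases, and the remaining cost lies in a discrete centerpoint problem.

The bounds count unit-cost operations, and we make no claim about bit lengths or practical efficiency. Blocks of order three or more are not covered, because a few diagonal entries no longer force the polarization (6). We leave this case open, together with the question whether the centerpoints of Algorithm 1 can be approximated in polynomial time. A positive answer to the latter would solve Smale's ninth problem.

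## Appendix (Some Technical Lemmas)

**Lemma A.1** Let $\|w\|_\infty\le2dN$ in Algorithm 1. Then testing a multiset $\mathcal U_i$ for emptiness and computing a centerpoint take $(d\log N)^{O(k)}$ bit operations.

*Proof:* Let $f$ be the function of Lemma 2.3 for $\mathcal U_i$. We first compute $|\mathcal U_i|$ and an affine piece of $f$ that is active at a given rational point.

Fix the support of $u$, which can be done in $d^{O(k)}$ ways. Use as variables $-t$ and the numbers $u_j-t$ on the support. The ranges of these variables and all sector conditions are Boolean combinations of $(d\log N)^{O(1)}$ inequalities $y_a-y_b\le c$. Here $c$ is an integer, and one of the $y$'s is the constant $0$. With at most $k+1$ variables, only $(d\log N)^{O(k)}$ truth patterns occur. They can be listed by adding the inequalities one at a time and testing for negative cycles.

For each pattern, we must sum the functions $1$ and $y_a$ over its integer points. To eliminate a variable, branch on which lower bound is largest and which upper bound is smallest, breaking ties by index. Require the former to be at most the latter. These conditions are again difference constraints in the other variables. The sum of a polynomial between the two bounds is a polynomial of degree one higher. There are $(k+1)^{O(k)}$ branches in total, and the polynomials have $2^{O(k)}$ coefficients of polynomial size.

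This gives a separation oracle for the epigraph of $f$, a polyhedron described by inequalities of polynomial size. Over such a polyhedron, linear optimization takes polynomially many separation calls [23, Theorem 6.4.9]. Now apply Lemma 2.3. ∎

**Lemma A.2** Let $Q_0,Q_1,Q_2$ be the projectors of an orthogonal decomposition of a Euclidean space. Let $V$ be a subspace, and let $P_t$ be the orthogonal projector onto $V_t=\big(\sum_ke^{-kt/2}Q_k\big)V$. There is a set $\mathcal E$ of at most $2\dim V$ numbers such that, in the operator norm,

$$\|P_tQ_k-Q_kP_t\|\le2e^{-\mathrm{dist}(t,\mathcal E)/2}\qquad\text{for all }t\text{ and }k.$$

*Proof:* Let $Q$ be $Q_0$ or $Q_0+Q_1$. Write the ordered eigenvalues of $P_tQP_t$ on $V_t$ as $\sigma_j^2/(1+\sigma_j^2)$, with $\sigma_j\in[0,\infty]$. Then

$$\|P_tQ-QP_t\|=\|(I-P_t)QP_t\|=\max_j\frac{\sigma_j}{1+\sigma_j^2}.$$

When $t$ increases by $a$, the ratio $\|Qx\|/\|(I-Q)x\|$ of each moving vector $x$ grows by a factor of at least $e^{a/2}$. By the Courant–Fischer theorem, so does each $\sigma_j$. The multiplicities of the values $0$ and $\infty$ are constant. Every other $\sigma_j$ equals $1$ at a unique time $t_j$, and $\min\{\sigma_j,1/\sigma_j\}\le e^{-|t-t_j|/2}$. Let $\mathcal E$ consist of these times for both choices of $Q$. ∎

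**Lemma A.3** There is an integer $q=O(n^2\log n)$, $q\ge n$, with the following property. For any $q$ nonzero minors $f_1,\dots,f_q$ of a real matrix with at most $n$ rows and columns, there is a nonzero $c\in\{0,\pm1\}^q$ with $\big|\sum_jc_j\log|f_j|\big|\le q$.

*Proof:* Regard the minors as multilinear integer polynomials in at most $n^2$ variables. For $I\subseteq\{1,\dots,q\}$ put $f_I=\prod_{j\in I}f_j$. There are $2^{2^q}$ families of sets $I$. The sum of the $f_I$ over a family has at most $(q+1)^{n^2}$ coefficients, each of absolute value at most $2^q(n!)^q$. Choose $q$ with

$$2^q>(q+1)^{n^2}\log\big(2^{q+1}(n!)^q+1\big).$$

Then two families have the same sum. This gives a nontrivial identity $\sum_I\epsilon_If_I=0$ with $\epsilon_I\in\{0,\pm1\}$. Evaluate it at the given matrix. Its two terms $f_I,f_{I'}$ of largest absolute value differ by a factor of at most $2^q$. Take $c$ to be the difference of the incidence vectors of $I$ and $I'$. ∎

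**Lemma A.4** (cf. [18]) Given positive reals $f_1,\dots,f_r$ with $r<q$, one can compute with $n^{O(1)}$ operations log-linear numbers $\lambda_1,\dots,\lambda_p$ and integers $M_t,K$ of polynomial length with the following properties. Put

$$\Gamma=\Big\{\sum_ta_t\lambda_t:\ a_t\in\mathbb Z,\ |a_t|\le M_t\Big\},\qquad\Gamma_3=\Gamma+\Gamma+\Gamma,\qquad\phi\Big(\sum_ta_t\lambda_t\Big)=\sum_ta_tK^{p-t}.$$

(a) $\Gamma$ contains $c_0+\sum_jc_j\log f_j$ for all integers with $|c_0|\le q$ and $|c_j|\le1$.

(b) The digits $a_t$ of a member of $\Gamma_3$ are unique, and $\Gamma_3$ is ordered lexicographically by them. A sum of at most $n$ members of $\Gamma_3$ has the same sign as the sum of their images under $\phi$.

*Proof:* Put $\epsilon=1/(7n(q+r))$ and $\xi^1=(1,\log f_1,\dots,\log f_r)$. For a rational vector in dimension $r+1$, the algorithm of [24, Proposition 1.39] finds in polynomial time a positive integer $Q\le2^{(r+1)(r+2)/4}(2/\epsilon)^{r+1}$ such that $Q$ times the vector is within $\epsilon/2$ of an integer vector, in the maximum norm.

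While $\xi^t\ne0$, approximate $\xi^t/\|\xi^t\|_\infty$ to polynomially many bits by bisection, and apply this algorithm. We obtain an integer $Q_t$ and an integer vector $\pi^t$ with

$$\xi^t=\lambda_t\pi^t+\xi^{t+1},\qquad\lambda_t=\|\xi^t\|_\infty/Q_t,\qquad\|\pi^t\|_\infty=Q_t,\qquad\|\xi^{t+1}\|_\infty\le\epsilon\lambda_t .$$

The zero entries and the largest entries of $\xi^t$ are integer multiples of $\lambda_t$, so they vanish in $\xi^{t+1}$. The process therefore ends after $p\le r+1$ rounds, with $\xi^1=\sum_t\lambda_t\pi^t$. Taking $M_t=(q+r)Q_t$ gives (a).

Since $Q_{t+1}\lambda_{t+1}\le\epsilon\lambda_t$, we have

$$3n\sum_{t'>t}M_{t'}\lambda_{t'}\le6n(q+r)\epsilon\lambda_t<\lambda_t.$$

So an integer combination with $|a_t|\le3nM_t$ has the sign of its first nonzero digit. For $K=7n\max_tM_t$, the same holds with $K^{p-t}$ in place of $\lambda_t$. This proves (b). ∎
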